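# Subsampling only the failures: dominance and sharp efficiency bounds for Cox models under length-biased right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng et al. (2026) subsample massive length-biased cohorts through the Qin–Shen estimating equation EE-II, and their optimal probabilities vanish on every censored record. We ask what is lost by keeping only the failures. Compared with the delayed-entry partial likelihood, which does use the censored records, nothing is lost. For every subsampling design for that estimator, we construct a design on the failures, within the same budget, under which EE-II has no larger asymptotic covariance matrix. This holds for every censoring distribution and sampling fraction. With null covariate effects and a nondecreasing hazard, the ratio of the optimized variances has sharp upper bound $e^2$. We also compare EE-II with semiparametric information bounds. For a nondecreasing baseline hazard, it has at least $8/9$ of the efficiency attainable from a random sample of failures. Moreover, stationarity multiplies the information in the whole cohort by at most $1+1/d$, where $d$ is the probability of an observed failure at the lowest relative risk. Both constants are sharp.

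## 1 Introduction

The Cox model is the usual tool for relating a survival time to covariates. In a prevalent cohort, subjects are recruited after the initiating event and then followed for a limited period. If initiating events occur at a constant rate, the resulting data are length-biased and right-censored.

Two inexpensive estimators are commonly used for such data. The delayed-entry partial likelihood (Wang, Brookmeyer and Jewell, 1993) uses every record but ignores stationarity. The equation EE-II of Qin and Shen (2010), which extends Wang (1996), uses stationarity but forms its risk sets from uncensored records alone. Other estimators are due to Tsai (2009), Huang and Qin (2012) and, by maximum likelihood, Qin et al. (2011).

For massive data, optimal subsampling of the partial likelihood was studied by Zhang et al. (2024) and by Keret and Gorfine (2023), who allow delayed entry. Feng et al. (2026) subsample EE-II instead. Before they are mixed with the uniform distribution, their probabilities are zero on all censored records. It is natural to ask whether this can be worse than optimally subsampling the delayed-entry estimator, and how far EE-II is from efficient.

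The comparisons known to us, such as Qin and Shen (2010) and Aghababaei Jazi (2022), are simulations without subsampling. In the absence of censoring, EE-II averages the delayed-entry risk indicators over the entry times, a viewpoint developed by Tsai (2009). Under censoring this no longer holds, because EE-II also deletes records.

In this paper we prove that EE-II dominates the delayed-entry estimator over all designs. The proof cuts the history of each failure into consecutive spells that together have the distribution of the whole cohort, censored records included. We then obtain sharp efficiency bounds that hold for all regression coefficients and covariate distributions.

We borrow three ideas. Using the residual lifetime as an entry time comes from Huang and Qin (2012). Our correlation inequality is a spectral gap bound for slice sampling (Natarovskii, Rudolf and Sprungk, 2021; Schär, 2023). The step from there to $8/9$ is the Kantorovich argument familiar from least squares (Bloomfield and Watson, 1975).

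Section 2 states the model and results, Section 3 gives numerical examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 Data and models

### 2.1 Length-biased right-censored data

Let the population hazard be $\lambda(t\mid x)=\lambda_0(t)\theta(x)$, where $\theta(x)=\exp(\beta_0^\top x)$. Write $\Lambda$, $S$, $f$ and $\mu(x)$ for the corresponding cumulative hazard, survival function, density and mean. Given $X=x$, the entry time $A$ and lifetime $T$ of a sampled subject have density
$$f(t\mid x)/\mu(x),\qquad 0<a<t. \tag{1}$$
Let $V=T-A$, let $C$ be the residual censoring time, and put $Y=A+\min(V,C)$ and $\delta=I(V\le C)$. The data are $n$ independent copies of $Z=(A,Y,\delta,X)$. A record with $\delta=1$ is called a failure.

Let $S_c(t)=P(C>t)$ and $w(t)=\int_0^tS_c(s)\,ds$. The delayed-entry estimator and EE-II differ only in their at-risk weights,
$$R_D(t)=I(A<t\le Y),\qquad R_{II}(t)=\delta I(t\le Y)\,w(t)/w(Y).$$
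For $m\in\{D,II\}$ and sampling weights $\omega_i$, the estimator $\hat\beta_m$ is the root of
$$U_m(\beta)=\frac1n\sum_{i=1}^n\omega_i\delta_i\left\{X_i-\frac{\sum_j\omega_jR_{m,j}(Y_i)e^{\beta^\top X_j}X_j}{\sum_j\omega_jR_{m,j}(Y_i)e^{\beta^\top X_j}}\right\}. \tag{2}$$

The following assumptions hold throughout. Let $\theta_*$ be the essential infimum of $\theta(X)$.

**Assumption 1.** $X$ is bounded and has a nonsingular covariance matrix.

**Assumption 2.** $\lambda_0$ is positive on $(0,\infty)$, $\Lambda_0$ is finite, and $\int_0^\infty e^{-\theta'\Lambda_0(t)}dt<\infty$ for some $0<\theta'<\theta_*$.

**Assumption 3.** $C\in(0,\infty]$ is independent of $(A,T,X)$, and one of the following holds.

- (a) $S_c$ is known. This covers fixed follow-up and no censoring.
- (b) $C\le\tau<\infty$, $P(C=\tau)>0$, and $S_c$ in (2) is replaced by its Kaplan–Meier estimator from the $n$ pairs $(Y_i-A_i,\delta_i)$.

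### 2.2 Asymptotic properties and subsampling

Let the budget $r\le n$ satisfy $r\to\infty$ and $r/n\to\rho\in[0,1]$. A *design* is a function $q(Z)\ge0$ with $Eq\le1$ and $\rho q\le1$. Records are retained independently with probabilities $\pi_i=\min\{1,rq(Z_i)/n\}$. We set $\omega_i=1/\pi_i$ for retained records and $\omega_i=0$ otherwise. The full-data estimators correspond to $r=n$ and $q\equiv1$.

A design is *admissible for $D$* if it is bounded away from zero. It is *admissible for $II$* if it is bounded away from zero on the failures.

Define
$$\bar x(t)=\frac{E\{X\theta(X)S(t\mid X)/\mu(X)\}}{E\{\theta(X)S(t\mid X)/\mu(X)\}},\qquad g(t,x)=x-\bar x(t),$$
$$\psi_m=\delta g(Y,X)-\int_0^\infty g(t,X)R_m(t)\,d\Lambda(t\mid X),\qquad \Psi=E\{\delta g(Y,X)^{\otimes2}\},\qquad\Gamma=E\psi_{II}^{\otimes2}.$$
Here $u^{\otimes2}=uu^\top$. We write $\preceq$ for the positive semidefinite order and set $0/0=0$.

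**Theorem 1.** *If $q$ is admissible for $m$, then $\sqrt r(\hat\beta_m-\beta_0)$ converges to a centered normal distribution with covariance*
$$\Sigma_m(q)=\Psi^{-1}E(\psi_m^{\otimes2}/q)\Psi^{-1}.$$
*The one exception is $m=II$ under Assumption 3(b). There the covariance is $\Sigma_{II}(q)-\rho\Omega$, where $\Omega\succeq0$ does not depend on $q$.*

Thus every upper bound below on $\Sigma_{II}$ also applies when $S_c$ is estimated. The full-data linearization of EE-II is due to Qin and Shen (2010). We include a proof that covers subsampling and the whole time axis.

Our main result compares the two estimators over all designs.

**Theorem 2.** *For every design $q$ admissible for $D$, there is a design $q^\dagger$ admissible for $II$ that vanishes on censored records, depends only on $(Y,\delta,X)$, and satisfies*
$$Eq^\dagger\le Eq,\qquad\Sigma_{II}(q^\dagger)\preceq\Sigma_D(q).$$
*Moreover, $\Gamma\prec\Psi$. Hence $\Sigma_{II}(1)\prec\Sigma_D(1)=\Psi^{-1}$ for uniform subsampling and for the full data.*

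**Remark 1.** Theorem 1 of Feng et al. (2026) has $\delta g(Y,X)$ in place of $\psi_{II}$, so it omits the contribution of the subsampled risk sets. Under uniform sampling their formula converges to $\Psi^{-1}$. When $r^2=o(n)$, their with-replacement subsample has no repeated record with probability tending to one. Theorems 1 and 2 then apply with sample size $r$ and show that their formula is strictly too large. Theorem 4 bounds the discrepancy.

Theorem 2 orders the optimized estimators under every criterion that is monotone in the covariance matrix. To measure the gain, fix $Q\succ0$ and let $M_m$ be the infimum of $\operatorname{tr}\{Q\Sigma_m(q)\}$ over admissible designs. The choices $Q=I$ and $Q=\Psi^2$ give A- and L-optimality.

**Theorem 3.** *Let $\rho=0$. Then*
$$M_m=\big(E\|Q^{1/2}\Psi^{-1}\psi_m\|\big)^2,\qquad M_{II}\le M_D.$$
*If $\beta_0=0$ and $\lambda_0$ is nondecreasing, then $M_D\le e^2M_{II}$ for every censoring distribution. For each such $\lambda_0$, the ratio $M_D/M_{II}$ tends to $e^2$ when $C\equiv c$ and $c\downarrow0$.*

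The infimum is approached by probabilities proportional to $\|Q^{1/2}\Psi^{-1}\psi_m\|$, mixed with a small uniform component.

### 2.3 Efficiency bounds

We use two benchmarks. Let $\mathcal I$ be the semiparametric efficient information for $\beta_0$ in one record, with $\lambda_0$ and the law of $X$ unspecified. Let $\mathcal I_F$ be $P(\delta=1)$ times the efficient information in one draw from the law of $Z$ given $\delta=1$, with the same nuisance parameters and $S_c$ known. Thus $\mathcal I_F$ is the information, per cohort member, in a random sample of failures.

The next condition concerns the true hazard only. It does not restrict the models defining $\mathcal I$ and $\mathcal I_F$.

**Assumption 4.** For some $k>0$, the function $t^{1-k}\lambda_0(t)$ is nondecreasing.

Every nondecreasing hazard satisfies this with $k=1$. A Weibull hazard satisfies it with $k$ equal to its shape parameter.

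**Theorem 4.** *Let Assumption 4 hold, and suppose that $k\ge1$ or that there is no censoring. Then*
$$\frac{k}{k+1}\Psi\preceq\Gamma\prec\Psi,\qquad\Sigma_{II}(1)^{-1}\succeq\left\{1-\frac1{(2k+1)^2}\right\}\mathcal I_F. \tag{3}$$
*For every $k$, neither constant can be increased, even for uncensored data with two binary covariates.*

Without censoring, $\mathcal I_F=\mathcal I$. In that case EE-II has semiparametric efficiency at least $8/9$ for every contrast whenever the hazard is nondecreasing.

The last theorem bounds what any regular estimator can gain from the whole cohort. Let
$$d=\frac{\int_0^\infty w(t)\lambda_0(t)e^{-\theta_*\Lambda_0(t)}dt}{\int_0^\infty t\lambda_0(t)e^{-\theta_*\Lambda_0(t)}dt},$$
which is the probability of an observed failure at relative risk $\theta_*$.

**Theorem 5.** *Under Assumption 4, for every $k>0$ and every censoring distribution,*
$$\mathcal I\preceq\Big(1+\frac1{kd}\Big)\Psi,\qquad\Sigma_{II}(1)^{-1}\succeq\frac{kd}{1+kd}\,\mathcal I. \tag{4}$$
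*If $\beta_0=0$ and $\Lambda_0(t)=t^k$, the first bound is an equality for every censoring distribution. If also $C\equiv c$, the ratio of the two sides of the second bound tends to one as $c\downarrow0$.*

## 3 Numerical examples

Take $\beta_0=0$, $\lambda_0\equiv1$ and $C\equiv c$, so that the censoring rate is $1-d=e^{-c}$. Then $A$ and $V$ are independent standard exponentials, and
$$\psi_D=(X-EX)\{\delta-\min(V,c)\},\qquad\psi_{II}=(X-EX)\,\delta\{1-Y+\min(Y,c)/2\}.$$
Put $c_j=\min(c,j)$. Direct integration gives $\Psi=d\operatorname{Var}X$ and
$$\Gamma=\Big\{\frac d2+e^{-c}\Big(\frac c2+\frac{c^2}4\Big)\Big\}\operatorname{Var}X,\qquad\frac{M_D}{M_{II}}=\left(\frac{c_1e^{-c_1}}{c_2e^{-1-c_2/2}}\right)^2.$$

**Table 1.** Exact asymptotic values, rounded. Gains are variance ratios in favor of EE-II.

| Censoring rate | Full-data gain | Optimal-subsampling gain | Full-data efficiency of EE-II relative to $\mathcal I$ | Lower bound (4) |
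|---|---|---|---|---|
| 0% | 2.000 | 1.85 | 1.000 | 0.500 |
| 20% | 1.159 | 1.93 | 0.515 | 0.444 |
| 50% | 1.034 | 3.69 | 0.345 | 0.333 |
| 80% | 1.004 | 5.91 | 0.167 | 0.167 |

Heavy censoring makes the two full-data estimators almost equally precise, yet it increases the advantage of EE-II after subsampling. A full-data comparison therefore understates how much the choice of equation matters.

The simulations of Feng et al. (2026) have $k=2$, for which the constants in (3) are $2/3$ and $24/25$. Their scenario (a) includes normal covariates, so the following comparison is informal. For the null coefficient $\beta_3$ and $r=1000$, the matrix $\Psi^{-1}$ gives standard errors of about $0.122$ and $0.155$ at 20% and 50% censoring. Their reported sample standard errors under uniform subsampling are $0.113$ and $0.148$. The variance ratios, about $0.85$ and $0.91$, lie in the predicted interval $[2/3,1)$.

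## 4 Conclusion

Under stationarity and covariate-independent censoring, a subsample of failures analyzed by EE-II can match or improve on every admissible inverse-probability-weighted design for the delayed-entry partial likelihood. For nondecreasing hazards, EE-II is also within a factor $9/8$ of the best use of a random sample of failures. Larger full-data improvements must come from the censored records, and Theorem 5 bounds them.

Theorem 2 compares two estimating equations and does not assert optimality among all subsampling procedures. The constant $e^2$ is proved only at $\beta_0=0$. The exact worst-case efficiency of EE-II relative to $\mathcal I$ at a fixed $d\in(0,1)$ remains open.

## Appendix: Proofs

We write $K$ for finite constants, often suppress the argument $X$, and put
$$G(t)=\int_0^tg(s,X)\,d\Lambda(s\mid X),\qquad\zeta=\delta\{g(Y)-G(Y)+G(V)\}.$$
Then $\psi_D=\delta g(Y)-G(Y)+G(A)$.

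By Assumptions 1 and 2, $g$ is bounded, $\mu(X)$ is bounded above and away from zero, and $te^{-\theta'\Lambda_0(t)}\le K$. Consequently
$$t\,S(t\mid X)/\mu(X)\le Ke^{-(\theta_*-\theta')\Lambda_0(t)}. \tag{A1}$$
It follows that $\Lambda_0(T)$, $\zeta$ and $\psi_m$ have moments of all orders.

The proof of Theorem 1 requires the following identities.

**Lemma 1.**

1. *Given $X$, the pair $(V,Y)$ has subdensity $S_c(v)f(y\mid X)/\mu(X)$, $0<v<y$, on $\{\delta=1\}$.*
2. *$E\{R_m(t)\mid X\}=w(t)S(t\mid X)/\mu(X)$ for both $m$. Also $E\{\delta g(Y)\mid Y\}=0$ and $\Psi\succ0$.*
3. *$E(\psi_D\mid A,X)=0$, $E(\zeta\mid V,\delta,X)=0$, and $E\psi_D^{\otimes2}=E\zeta^{\otimes2}=\Psi$.*
4. *$\psi_{II}=E(\zeta\mid Y,\delta,X)$.*

*Proof.* Part 1 follows from (1) on substituting $v=t-a$. In particular, $Y$ has subdensity $w(y)f(y\mid X)/\mu(X)$ on $\{\delta=1\}$. This gives the formula for $R_{II}$ and shows that $\bar x(t)=E(X\mid Y=t,\delta=1)$. That conditional law of $X$ is equivalent to its marginal law, so $\Psi\succ0$. For $R_D$, integrate $S(t\mid X)S_c(t-a)/\mu(X)$ over $0<a<t$.

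Given $(A,C,X)$, the time $T$ has hazard $\lambda(\cdot\mid X)$ after $A$. Given $(V,X)$ and $\delta=1$, part 1 shows that $Y$ has the same hazard after $V$. Hence $\psi_D$ and $\zeta$ are integrals of $g$ against counting process martingales, and the martingale isometry gives part 3.

Finally, $P(V<t\mid Y,\delta=1,X)=w(t)/w(Y)$ for $t\le Y$, which gives part 4. ∎

### Proof of Theorem 1

First let $S_c$ be known. For $m=II$, censored records do not enter (2), so we may give them weight one. In both cases, then, $E(\omega_i\mid Z_i)=1$ and $0\le\omega_i\le Kn/r$.

Write $\mathbb P\phi=n^{-1}\sum_i\omega_i\phi(Z_i)$ and $N(t)=\delta I(Y\le t)$. Define
$$\hat s(t)=\mathbb P\{R_m(t)\theta\},\qquad s=E\hat s,\qquad\hat H(t)=\mathbb P\{R_m(t)\theta g(t)\},\qquad F=EN.$$
Lemma 1 gives $E\hat H=0$ and $dF=s\,d\Lambda_0$. Let $\hat x(t)$ be the risk-set average in (2) at $\beta_0$, so that $\hat x-\bar x=\hat H/\hat s$. Then
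$$\mathbb P\psi_m-U_m(\beta_0)=\int(\hat x-\bar x)\,d\mathbb PN-\int\frac{\hat H}s\,dF. \tag{A2}$$

Let $\mathcal T=\{t:rs(t)\ge1\}$. By (A1), $\int_{\mathcal T}d\Lambda_0=O(\log r)$ and $F(\mathcal T^c)=O(r^{-1}\log r)$. Since $\hat x-\bar x$ is bounded and $E\|\hat H\|\le Ks$, the part of (A2) over $\mathcal T^c$ has expected norm $O(r^{-1}\log r)$. The part over $\mathcal T$ equals
$$\int_{\mathcal T}(\hat x-\bar x)\Big(1-\frac{\hat s}s\Big)d\mathbb PN+\int_{\mathcal T}\frac{\hat H}s\,d(\mathbb PN-F). \tag{A3}$$

For $t\in\mathcal T$, both $\hat H/s$ and $1-\hat s/s$ have second moments at most $K/(rs)$. This remains true conditionally on any one record and its weight, because that record contributes $O(1/r)$ to $\hat H$ and $\hat s$. Also $\|\hat x-\bar x\|\le\|\hat H/s\|+K|1-\hat s/s|$. Condition on the record responsible for each jump of $\mathbb PN$. The first term of (A3) then has expected norm at most
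$$K\int_{\mathcal T}\frac{dF}{rs}=O(r^{-1}\log r).$$

The second term of (A3) is $n^{-2}\sum_{i,j}h_{ij}$, where
$$h_{ij}=\int_{\mathcal T}\frac{\omega_jR_{m,j}(t)\theta(X_j)g(t,X_j)}{s(t)}\,d(\omega_iN_i-F)(t).$$
For $i\ne j$, $h_{ij}$ has conditional mean zero given either weighted record, and $E\|h_{ij}\|^2\le K(n/r)^2\int_{\mathcal T}d\Lambda_0$. On the diagonal, $E\|h_{ii}\|\le K(n/r)\int_{\mathcal T}d\Lambda_0$. Therefore
$$U_m(\beta_0)=\mathbb P\psi_m+O_P(r^{-1}\log r).$$

The covariance of $\sqrt r\,\mathbb P\psi_m$ is $E\{\psi_m^{\otimes2}\max(r/n,1/q)\}$, which tends to $E(\psi_m^{\otimes2}/q)$. Its summands have norm at most $K\|\psi_m(Z_i)\|/\sqrt r$, so Lindeberg's condition holds.

The matrix $-\partial U_m(\beta_0)/\partial\beta$ is the integral against $\mathbb PN$ of the risk-set covariance of $X$. This covariance is bounded and converges in probability at each $t>0$. The same conditioning and bounded convergence give $-\partial U_m(\beta_0)/\partial\beta\to\Psi$ in probability. The second derivatives of $U_m$ are bounded by $K\mathbb P\delta=O_P(1)$, and $U_m$ is the gradient of a concave function. A unique root therefore exists with probability tending to one, and
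$$\hat\beta_m-\beta_0=\Psi^{-1}U_m(\beta_0)+o_P(r^{-1/2}).$$

Now let $m=II$ under Assumption 3(b). Put $W=\min(V,C)$, let $\Lambda_c$ be the cumulative hazard of $C$, and let
$$M^c(v)=I(W\le v,\delta=0)-\int_{[0,v]}I(W\ge u)\,d\Lambda_c(u).$$
The probability $P(W>u)$ is bounded away from zero on $[0,\tau)$. By the standard Kaplan–Meier expansion (Gill and Johansen, 1990), $\Delta=\hat S_c/S_c-1$ satisfies
$$\Delta(v)=-\frac1n\sum_i\int_{[0,v]}\frac{dM_i^c(u)}{P(W>u)}+o_P(n^{-1/2})$$
uniformly on $[0,\tau)$, and $\sqrt n\Delta$ is asymptotically tight in the supremum norm. With probability tending to one, $\hat S_c=S_c=0$ on $[\tau,\infty)$. On this event $\eta(y)=\hat w(y)/w(y)-1$ is the average of $\Delta(V)$ given $Y=y$ and $\delta=1$. Hence $\sqrt n\eta$ is also asymptotically tight.

Replacing $w$ by $\hat w$ changes the derivative of $U_{II}$ by $o_P(1)$. It changes $U_{II}(\beta_0)$ by $L_n\eta+O_P(n^{-1})$, where
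$$L_n\eta=\int\frac{\mathbb P[R_{II}(t)\theta\{X-\hat x(t)\}\eta(Y)]}{\hat s(t)}\,d\mathbb PN(t).$$
The linear maps $L_n$ have norm $O_P(1)$. For fixed bounded $\eta$, the conditioning argument and Lemma 1(2) give
$$L_n\eta\to L\eta=E\Big\{\eta(Y)\int gR_{II}\,d\Lambda\Big\}=-E\{\eta(Y)\psi_{II}\}$$
in probability. By tightness, we may replace $L_n$ by $L$ at the random $\eta$, with error $o_P(n^{-1/2})$. Since $\psi_{II}$ is a function of $(Y,\delta,X)$, we have $L\eta=-E\{\Delta(V)\psi_{II}\}$, with $\Delta$ held fixed. Thus $L_n\eta=n^{-1}\sum_i\chi_i+o_P(n^{-1/2})$, where
$$\chi=\int_{[0,\tau)}\gamma\,dM^c,\qquad\gamma(u)=\frac{E\{\psi_{II}I(W\ge u)\}}{P(W>u)}.$$
Because $\psi_{II}$ vanishes on censored records,
$$E(\psi_{II}\chi^\top)=-\int_{[0,\tau)}\gamma(u)^{\otimes2}P(W>u)\,d\Lambda_c(u)=-E\chi^{\otimes2}.$$
Lindeberg's theorem applied to $\omega_i\psi_{II}(Z_i)+\chi_i$ gives the result, with $\Omega=\Psi^{-1}E(\chi^{\otimes2})\Psi^{-1}$. ∎

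Theorem 2 rests on the following construction. Write
$$z(a,t,c,x)=\big(a,\ \min(t,a+c),\ I(t\le a+c),\ x\big)$$
for the record of a subject with entry time $a$, lifetime $t$ and follow-up $c$. Given a failure, draw independent copies $C_1,C_2,\dots$ of $C$ and set
$$A_1=V,\qquad A_{j+1}=A_j+C_j,\qquad J=\max\{j:A_j<Y\},\qquad Z^{(j)}=z(A_j,Y,C_j,X).$$
Since $C>0$, $J$ is finite almost surely. The follow-up intervals of $Z^{(1)},\dots,Z^{(J)}$ partition $(V,Y]$, and only the last of these records is a failure.

**Lemma 2.** *On $\{\delta=1\}$ we have $\zeta=\sum_{j\le J}\psi_D(Z^{(j)})$. For every measurable $\phi\ge0$,*
$$E\Big\{\delta\sum_{j\le J}\phi(Z^{(j)})\Big\}=E\phi(Z).$$

*Proof.* The first sum telescopes.

For the second claim, condition on $X=x$. Put $\bar\phi(a,t)=E\phi\{z(a,t,C,x)\}$ and $D_j=C_1+\dots+C_j$, with $D_0=0$. By Lemma 1(1), the left side is
$$\int_0^\infty\frac{f(t\mid x)}{\mu(x)}\sum_{j\ge1}E\int_0^\infty S_c(v)I(v+D_{j-1}<t)\,\bar\phi(v+D_{j-1},t)\,dv\,dt.$$
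Substitute $a=v+D_{j-1}$ and use
$$\sum_{j\ge1}E\{S_c(a-D_{j-1})I(D_{j-1}\le a)\}=\sum_{j\ge1}P(D_{j-1}\le a<D_j)=1.$$
The result is $\int_0^\infty\int_0^t\bar\phi(a,t)f(t\mid x)\mu(x)^{-1}da\,dt$. By (1), this is $E\{\phi(Z)\mid X=x\}$. ∎

### Proof of Theorem 2

Define $o(z)\in(0,\infty]$ by $1/q=\rho+1/o$. On $\{\delta=1\}$ put
$$O=\sum_{j\le J}o(Z^{(j)}),\qquad\frac1{\tilde q}=\rho+\frac1O,\qquad q^\dagger=E(\tilde q\mid Y,\delta,X),$$
and let $q^\dagger=0$ on $\{\delta=0\}$. The map $u\mapsto u/(1+\rho u)$ is increasing and subadditive, so
$$q(Z^{(J)})\le\tilde q\le\sum_{j\le J}q(Z^{(j)}),\qquad\rho\tilde q\le1.$$
Lemma 2 now gives $Eq^\dagger\le Eq$, and $q^\dagger$ is an admissible design for $II$.

Fix a vector $b$. Then
$$\begin{aligned}
E\frac{(b^\top\psi_{II})^2}{q^\dagger}
&\le E\frac{\delta(b^\top\zeta)^2}{\tilde q}
=\rho\,b^\top\Psi b+E\frac{\delta(b^\top\zeta)^2}{O}\\
&\le\rho\,b^\top\Psi b+E\Big[\delta\sum_{j\le J}\frac{\{b^\top\psi_D(Z^{(j)})\}^2}{o(Z^{(j)})}\Big]\\
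&=E\Big\{(b^\top\psi_D)^2\Big(\rho+\frac1o\Big)\Big\}=E\frac{(b^\top\psi_D)^2}q.
\end{aligned}$$
The first inequality is the conditional Cauchy–Schwarz inequality with Lemma 1(4). The second is the Cauchy–Schwarz inequality for the sum in Lemma 2. The equalities use Lemmas 1(3) and 2. This proves the first assertion.

By Lemma 1,
$$\Psi-\Gamma=E[\delta\operatorname{Var}\{G(V)\mid Y,\delta,X\}]. \tag{A4}$$
Suppose this vanishes in direction $b$, and choose $\epsilon>0$ with $S_c(\epsilon)>0$. Then for almost every $x$, the continuous function $b^\top G$ is constant on $(0,\epsilon)$. Hence $b^\top x=b^\top\bar x(t)$ for almost every $t<\epsilon$, so $b^\top X$ is degenerate. Assumption 1 forces $b=0$. ∎

### Proof of Theorem 3

Let $\ell=\|Q^{1/2}\Psi^{-1}\psi_m\|$. The Cauchy–Schwarz inequality gives $E(\ell^2/q)\ge(E\ell)^2$. The design $q=(1-\epsilon)\ell/E\ell+\epsilon$ gives at most $(E\ell)^2/(1-\epsilon)$. This proves the formula for $M_m$, and Theorem 2 gives $M_{II}\le M_D$.

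Let $\beta_0=0$, so that $X$ is independent of $(A,Y,\delta)$. Given $\delta=1$, the variable $\mathcal E=\Lambda_0(Y)-\Lambda_0(V)$ is standard exponential and independent of $V$. We have $\psi_m=(X-EX)\xi_m$, where
$$\xi_D=\delta-\Lambda_0(Y)+\Lambda_0(A),\qquad\xi_{II}=E\{\delta(1-\mathcal E)\mid Y,\delta\}.$$
Both have mean zero. With $+$ denoting the positive part, it follows that $M_D/M_{II}=(E\xi_D^+/E\xi_{II}^+)^2$.

Convexity gives $\Lambda_0(A+V)\ge\Lambda_0(A)+\Lambda_0(V)$, and therefore $\xi_D^+\le\delta\{1-\Lambda_0(V)\}^+$. Since $\int_0^u(1-s)e^{-s}ds=ue^{-u}$,
$$E\xi_{II}^+\ge E\big[\delta(1-\mathcal E)I\{\Lambda_0(Y)\le1\}\big]=E\big[\delta\{1-\Lambda_0(V)\}^+e^{\Lambda_0(V)-1}\big]\ge e^{-1}E\xi_D^+.$$
Thus $M_D\le e^2M_{II}$.

Finally let $C\equiv c\downarrow0$ and condition on $\delta=1$. Then $V\le c$ and $Y$ is tight, so $\xi_D\to1$ in probability. Also $|\xi_{II}-(1-\mathcal E)|\le\Lambda_0(c)$. Both positive parts are bounded by one, so their conditional means tend to $1$ and $E(1-\mathcal E)^+=e^{-1}$. ∎

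For Theorems 4 and 5 we need a correlation inequality. Alternately drawing $Y$ given $V$ and $V$ given $Y$ is a slice sampler for $S$ with reference measure $dw$. The next lemma is thus a case of the bounds of Natarovskii, Rudolf and Sprungk (2021) and Schär (2023). We give the contraction argument in the present notation.

**Lemma 3.** *Assume the conditions of Theorem 4, and condition on $X=x$ and $\delta=1$. For square-integrable functions $\phi$,*
$$\operatorname{Var}E\{\phi(V)\mid Y\}\le\frac{\operatorname{Var}\phi(V)}{k+1},\qquad\operatorname{Var}E\{\phi(Y)\mid V\}\le\frac{\operatorname{Var}\phi(Y)}{k+1}.$$

*Proof.* Let $u(y)=E\{\Lambda(V)\mid Y=y\}=w(y)^{-1}\int_0^y\Lambda\,dw$, and let $\alpha=yS_c(y)/w(y)\in[0,1]$. For $0<s<1$, concavity of $w$ and Assumption 4 give
$$w(sy)\le w(y)(1-\alpha+\alpha s),\qquad\lambda(sy)\le s^{k-1}\lambda(y).$$
Hence, for almost every $y$,
$$\frac{u'(y)}{\lambda(y)}=\frac{S_c(y)}{\lambda(y)w(y)^2}\int_0^yw\,d\Lambda\le\frac\alpha k-\frac{\alpha^2}{k(k+1)}\le\frac1{k+1}.$$
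For $k\ge1$, the last step holds because the quadratic increases on $[0,1]$. Without censoring, it holds because $\alpha=1$.

Let $|\phi|_L$ be the Lipschitz constant of $\phi$ for the metric $|\Lambda(s)-\Lambda(t)|$. If $|\phi|_L\le1$, then $\Lambda\pm\phi$ are nondecreasing. The law of $V$ given $Y=y$ is stochastically increasing in $y$, so $u(y)\pm E\{\phi(V)\mid Y=y\}$ are nondecreasing too. Conditioning on $Y$ therefore multiplies Lipschitz constants by at most $1/(k+1)$. Conditioning on $V$ does not increase them, because $\Lambda(Y)-\Lambda(V)$ is independent of $V$.

The operator $\mathcal P\phi=E[E\{\phi(V)\mid Y\}\mid V]$ is self-adjoint and nonnegative. Let $\phi$ be Lipschitz with mean zero and variance one. Jensen's inequality for its spectral measure gives
$$\langle\phi,\mathcal P\phi\rangle^j\le\langle\phi,\mathcal P^j\phi\rangle\le(k+1)^{-j}|\phi|_L\{\operatorname{Var}\Lambda(V)\}^{1/2}.$$
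Take $j$th roots and let $j\to\infty$. Since Lipschitz functions are dense, the first inequality follows. The second follows by taking adjoints. ∎

### Proof of Theorem 4

Put $\bar G=\delta[G(V)-E\{G(V)\mid\delta,X\}]$, $B=E\bar G^{\otimes2}$ and $\sigma=\zeta-\bar G$. The vector $\sigma$ is a function of $(Y,\delta,X)$. Lemma 1 gives
$$E(\sigma\mid V,\delta,X)=-\bar G,\qquad E\sigma^{\otimes2}=\Psi+B,\qquad E(\psi_{II}\sigma^\top)=E(\zeta\sigma^\top)=\Psi.$$
The second inequality of Lemma 3, applied to $b^\top\sigma$, gives $B\preceq(\Psi+B)/(k+1)$. Apply the first to $b^\top\bar G$ and use (A4). Together these yield
$$B\preceq\frac1k\Psi,\qquad\Gamma\preceq\Psi-\frac k{k+1}B. \tag{A5}$$
The matrix Cauchy–Schwarz inequality now gives $\Gamma\succeq\Psi(\Psi+B)^{-1}\Psi\succeq\frac k{k+1}\Psi$.

Consider the submodel
$$\beta=\beta_0+b,\qquad\lambda_{0,b}(t)=\lambda_0(t)e^{-b^\top\bar x(t)}, \tag{A6}$$
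whose conditional hazard is $\lambda(t\mid x)e^{b^\top g(t,x)}$. It is regular by (A1) and the boundedness of $g$. Hold the law of $X$ among failures fixed. Differentiating the normalized density in Lemma 1(1) shows that the score of one failure is $\sigma$. The efficient information is at most the information in this submodel, so $\mathcal I_F\preceq\Psi+B$.

For every real $u$,
$$\Big(1-\frac k{k+1}u\Big)(1+u)\le\kappa:=\frac{(2k+1)^2}{4k(k+1)}.$$
Apply this to the eigenvalues of $\Psi^{-1/2}B\Psi^{-1/2}$. By (A5),
$$\Sigma_{II}(1)=\Psi^{-1}\Gamma\Psi^{-1}\preceq\kappa(\Psi+B)^{-1}.$$
Since $1/\kappa=1-(2k+1)^{-2}$, this proves (3).

*Sharpness.* Take no censoring. Let $X_1,X_2$ be independent symmetric signs in the observed cohort, and let $\beta_0=(h,0)^\top$. Then $X_2$ is independent of $(A,T,X_1)$, $g_2=X_2$ and $\Psi_{22}=1$. The score $\sigma_2$ is odd in $X_2$ and has conditional mean zero given $X$. It is therefore orthogonal to the scores for $\beta_1$, for $\lambda_0$ and for the law of $X$. The matrices $\Psi$, $\Gamma$ and $\mathcal I_F$ are diagonal, with
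$$(\mathcal I_F)_{22}=1+E\operatorname{Var}\{\Lambda(V\mid X)\mid X\},\qquad\Gamma_{22}=E\Big\{1-\frac1Y\int_0^Yt\,d\Lambda(t\mid X)\Big\}^2.$$

In a group with Weibull shape $j$, the variables $\Lambda(V)$ and $\Lambda(Y)$ are gamma distributed with shapes $1/j$ and $1+1/j$. The two displayed quantities then equal $1+1/j$ and $j/(j+1)$ within that group. Taking $\Lambda_0(t)=t^k$ shows that the first constant in (3) is attained.

Now take $\Lambda_0(t)=t^k+t^l$ with $l>k$, which satisfies Assumption 4, and let $h\to\infty$. After separate linear changes of time, the groups $X_1=1$ and $X_1=-1$ have cumulative hazards
$$t^k+e^{h(1-l/k)}t^l\qquad\text{and}\qquad e^{-h(1-k/l)}t^k+t^l.$$
The within-group quantities are invariant under such changes. By dominated convergence,
$$\Gamma_{22}(\mathcal I_F)_{22}\to\frac12\Big(\frac k{k+1}+\frac l{l+1}\Big)\Big(1+\frac1{2k}+\frac1{2l}\Big).$$
The right side tends to $\kappa$ as $l\to\infty$. ∎

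### Proof of Theorem 5

Use the submodel (A6), now holding the laws of $X$ and $C$ fixed. The score of one record is
$$\psi_D-[G(A)-E\{G(A)\mid X\}].$$
Lemma 1(3) therefore gives
$$\mathcal I\preceq\Psi+E\operatorname{Var}\{G(A)\mid X\}. \tag{A7}$$
The function $g$ does not depend on the censoring distribution, and $A$ and $V$ have the same law given $X$. Applying (A5) to the same cohort without censoring gives, for every $k>0$,
$$E\operatorname{Var}\{G(A)\mid X\}\preceq\Psi_\infty/k,\qquad\Psi_\infty=E\,g(T,X)^{\otimes2}.$$

We next show that $\Psi\succeq d\,\Psi_\infty$. Fix $b$ and put
$$\nu(t)=\min_{a\in\mathbb R}E\Big[(b^\top X-a)^2\,\frac{\theta(X)}{\mu(X)}\,e^{-\{\theta(X)-\theta_*\}\Lambda_0(t)}\Big].$$
As a minimum of nonincreasing functions, $\nu$ is nonincreasing. The minimizer is $a=b^\top\bar x(t)$. With $p(t)=t\lambda_0(t)e^{-\theta_*\Lambda_0(t)}$, we thus have
$$b^\top\Psi b=\int\frac{w(t)}t\,\nu(t)p(t)\,dt,\qquad b^\top\Psi_\infty b=\int\nu(t)p(t)\,dt.$$
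The function $w(t)/t$ is also nonincreasing, and its mean under the density proportional to $p$ is $d$. Chebyshev's association inequality gives $b^\top\Psi b\ge d\,b^\top\Psi_\infty b$. This proves the first bound in (4). The second follows because $\Sigma_{II}(1)^{-1}\succeq\Psi$.

If $\beta_0=0$, the score above is $X-EX$ times a mean-zero function of $(A,Y,\delta)$, and $X$ is independent of that triple. The score is then orthogonal to all nuisance scores, so (A7) is an equality. If also $\Lambda_0(t)=t^k$, then $\Psi=d\operatorname{Var}X$ and $\mathcal I=(d+1/k)\operatorname{Var}X$, which is equality in the first bound. For $C\equiv c$, (A4) gives $(1-c^{2k})\Psi\preceq\Gamma\preceq\Psi$, and the last assertion follows. ∎

## References

Aghababaei Jazi, O. (2022). Estimation for the Cox model with biased sampling data via risk set sampling. arXiv:2209.00749.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, 62, 121–128.

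Feng, Z., Ba, P., Shi, J. and Ouyang, L. (2026). Optimal subsampling approach for Cox models under large-scale length-biased right-censored data. arXiv:2610.22793.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics*, 18, 1501–1555.

Huang, C.-Y. and Qin, J. (2012). Composite partial likelihood estimation under length-biased sampling, with application to a prevalent cohort study of dementia. *Journal of the American Statistical Association*, 107, 946–957.

Keret, N. and Gorfine, M. (2023). Analyzing big EHR data—optimal Cox regression subsampling procedure with rare events. *Journal of the American Statistical Association*, 118, 2262–2275.

Natarovskii, V., Rudolf, D. and Sprungk, B. (2021). Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. *Annals of Applied Probability*, 31, 806–825.

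Qin, J., Ning, J., Liu, H. and Shen, Y. (2011). Maximum likelihood estimations and EM algorithms with length-biased data. *Journal of the American Statistical Association*, 106, 1434–1449.

Qin, J. and Shen, Y. (2010). Statistical methods for analyzing right-censored length-biased data under Cox model. *Biometrics*, 66, 382–392.

Schär, P. (2023). Wasserstein contraction and spectral gap of slice sampling revisited. arXiv:2305.16984.

Tsai, W. Y. (2009). Pseudo-partial likelihood for proportional hazards models with biased-sampling data. *Biometrika*, 96, 601–615.

Wang, M.-C. (1996). Hazards regression analysis for length-biased data. *Biometrika*, 83, 343–354.

Wang, M.-C., Brookmeyer, R. and Jewell, N. P. (1993). Statistical models for prevalent cohort data. *Biometrics*, 49, 1–11.

Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. *Journal of Computational and Graphical Statistics*, 33, 276–288.
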